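# STABLE ALGEBRAIC CHATTERING IN A BOTTLENECK CONTROL PROBLEM FOR A WEAKLY SINGULAR INTEGRAL EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Volterra equation with an Abel-type kernel of order $t^{-\alpha}$ is controlled under a mixed constraint of bottleneck type. The data are smooth and affine in the scalar control. Inside the time interval, every $L^1$-local solution is governed by one scalar function $\kappa$, built from a mixed second derivative of the Hamiltonian. The control is Hölder continuous where $\kappa>0$, and it is bang-bang with isolated switching times where $\kappa<0$.

For scalar states, and for problems and solutions close to a singular arc of Kelley type, we prove that the bang arcs in $\{\kappa<0\}$ have length comparable to $|\kappa|^{1/(1-\alpha)}$. Consequently, for every $\alpha\in(0,1)$ there is a nonempty $C^3$-open set of problems in which every local solution switches infinitely often. The switching times approach an interior time at the exact rate $j^{-(1-\alpha)/\alpha}$. For boundary control of the one-dimensional heat equation this rate is $1/j$.

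**Keywords:** Optimal control, weakly singular integral equation, bottleneck constraints, singular arcs, chattering, parabolic boundary control

**AMS subject classification:** 49K21, 49K30, 49K20, 49N60

# 1 Introduction

This paper is concerned with the switching structure of the solutions of

$$
(P)\qquad\begin{cases}
\min\ \displaystyle\int_0^T f(t,y(t),u(t))\,dt\quad\text{subject to}\\[2mm]
y(t)=y_0(t)+\displaystyle\int_0^t k(t-s)\,b(s,y(s),u(s))\,ds,&(1.1)\\[2mm]
0\le u(t)\le c(t)+\gamma(t)\cdot y(t).&(1.2)
\end{cases}
$$

The state takes values in $\mathbb R^n$, the control is scalar, and $k(t)$ behaves like $t^{-\alpha}$ with $0<\alpha<1$. We put $\beta=1-\alpha$.

Rösch and Tröltzsch [12] proved second order sufficient conditions for (P) with $n=1$. Their condition is coercivity in $L^2$ on a critical subspace. We study the case in which $f$ and $b$ are affine in $u$, as they are in the classical bottleneck problems. The second variation is then a compact form. Hence the condition of [12] can hold only if the strongly active sets fill the whole interval up to a null set.

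Second order conditions for affine problems commonly start from a hypothesis on the structure of the control, such as finitely many arcs [2] or a nondegenerate switching set [4]. One would like to know whether optimal controls have such a structure, at least for generic data. For (P) they do not, and we determine how the structure fails. Let $\kappa$ be the function defined in (2.2).

* Where $\kappa>0$, a locally optimal control is continuous. Where $\kappa<0$, it is bang-bang, and the density of switching times is at most of order $|\kappa|^{-1/\beta}$. This holds locally in $(0,T)$ for every $n$ (Theorem 1).
* Let $n=1$, and let the problem and its solution be close to a singular arc of the kind that occurs in tracking problems (assumption (A4)). Then this density is attained: the bang arcs in $\{\kappa<0\}$ have length comparable to $|\kappa|^{1/\beta}$ (Theorem 2).
* On a nonempty open set of problems, every local solution has switching times $\tau_j\uparrow t_0\in(0,T)$ with
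$$t_0-\tau_j\asymp j^{-\beta/\alpha}.$$
These times form a set of box dimension $\alpha$ (Theorem 3 and Section 5).

Here $\asymp$ means that the quotient lies between two positive constants.

For ordinary differential equations, chattering was discovered by Fuller [7]. Kupka [9] and Zelikin and Borisov [17] showed that chattering extremals persist under perturbation in sufficiently high dimension. In Fuller's mechanism the switching times converge geometrically. For boundary control of the heat equation with terminal observation, switching times can accumulate only at the final time, see Tröltzsch and Wachsmuth [16]. Christof [3] constructed a special target for which they do. The chattering found here occurs at an interior time, has an algebraic rate, and affects all minimizers of all nearby problems. To our knowledge it has not been observed before. For weakly singular equations, the maximum principle is due to Lin and Yong [10], and Gasimov and Mahmudov [8] gave a second order necessary condition in integral form.

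A heuristic explains the exponent. With frozen coefficients and $n=1$, the second variation has the symbol
$$2\kappa\cos(\pi\beta/2)\,|\xi|^{-\beta}+\kappa_2|\xi|^{-2\beta},\qquad \kappa_2>0 .$$
For $\kappa<0$ the first term rewards oscillation, and the second penalizes slow oscillation. The best wavelength is of order $|\kappa|^{1/\beta}$. For differential equations $\beta=1$, and the first term is absent.

Oscillating perturbations have been used to prove bang-bang properties in bilinear control by Mazari, Nadin and Privat [11]; see [6] for the associated free boundaries. Minimizers with a slowly varying period are known from the work of Alberti and Müller [1]. Our bound on the number of switches comes from the convexity of the kernel and an exchange of mass between two arcs. The opposite bound comes from a nonlocal maximum principle, of the kind used for the fractional obstacle problem [14], which we iterate over all scales.

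We make the following assumptions.

**(A1)** The functions $f,b,c,\gamma$ are of class $C^\infty$, and $f,b$ are affine in $u$. Moreover, $y_0\in C[0,T]\cap C^\infty(0,T)$.

**(A2)** For $t>0$ we have $k(t)=t^{\beta-1}/\Gamma(\beta)+k_1(t)$, where $k_1\in C^\infty(\mathbb R)$ vanishes on $(-\infty,0]$.

**(A3)** There is $R>0$ such that, for every measurable $w:[0,T]\to[0,1]$, equation (1.1) with $u=w\,(c+\gamma\cdot y)$ has a solution with $|y|\le R$ and $c+\gamma\cdot y\ge 1/R$.

When a problem is perturbed, $k$ and $y_0$ stay fixed. The *distance* to the perturbed problem is the $C^3$-distance of the functions $f(\cdot,\cdot,0)$, $f_u$, $b(\cdot,\cdot,0)$, $b_u$, $c$, $\gamma$ on $[0,T]\times\{|y|\le R+1\}$.

# 2 Preliminary results

Let $W$ be the set of measurable functions $w:[0,T]\to[0,1]$. By (A3), the substitution $u=w\,(c+\gamma\cdot y)$ identifies the admissible controls with $W$. It turns $f$ and $b$ into
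$$F=F_0(t,y)+wF_1(t,y),\qquad B=B_0(t,y)+wB_1(t,y).$$
We write $J(w)$ for the cost, $K$ for the integral operator in (1.1), and $K^*$ for its $L^2$-adjoint. Both operators map $L^\infty$ boundedly into $C^\beta[0,T]$. Both are injective, by Titchmarsh's convolution theorem.

Put $H=F+p\cdot B=H_0+wH_1$. Every $w\in W$ has a unique state $y$ and a unique adjoint state $p$, given by
$$y=y_0+KB(\cdot,y,w),\qquad p=K^*H_y(\cdot,y,p,w).\tag{2.1}$$
Along $(y,p)$ we define
$$\sigma=H_1,\qquad g=B_1,\qquad h=H_{1,y},\qquad \kappa=h\cdot g.\tag{2.2}$$
These functions are bounded, and they are of class $C^\beta$ locally in $(0,T)$. At a zero of the switching function $\sigma$,
$$\kappa=(c+\gamma\cdot y)^2\,\nabla_y(f_u+p\cdot b_u)\cdot b_u .$$

**Lemma 1** *Problems sufficiently close to (P) satisfy (A3) with $R+1$ in place of $R$. If a sequence of problems converges to (P) and $w_i\to w$ weakly$^*$ in $W$, then the states and adjoint states converge uniformly, and the costs converge. In particular, (P) has a global solution.*

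**Proof:** Gronwall's inequality for weakly singular kernels gives the first assertion and a uniform bound for $p_i$. Thus $y_i-y_0$ and $p_i$ are bounded in $C^\beta[0,T]$, and subsequences converge uniformly. The equations (2.1) and the cost are affine in $w$, so we can pass to the limit. Uniqueness in (2.1) identifies the limit. Finally, $W$ is weakly$^*$ sequentially compact. □

In Sections 2 and 3 we fix a compact interval $\Theta\subset(0,T)$ and put $\nu=\alpha\beta$. Then
$$0<\nu<\beta,\qquad \beta+\nu<1 .$$
The constants in the next two lemmas depend only on $\Theta$, $T$, $k$, $y_0$ and $C^2$-bounds for the data.

Let $w,w+v\in W$, and let $y+\eta$ be the state of $w+v$. By (2.1),
$$\int p\cdot\big(B(t,y+\eta,w+v)-B(t,y,w)\big)\,dt=\int H_y\cdot\eta\,dt .$$
Taylor's formula for $H$ therefore gives
$$J(w+v)-J(w)=\int\sigma v\,dt+\int v\,h\cdot\eta\,dt+O(\|\eta\|_{L^2}^2),\qquad \eta=K(gv+M\eta),\tag{2.3}$$
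with a uniformly bounded matrix function $M$. The Neumann series for the last equation yields
$$\|\eta\|_{L^2}\le C\|K(gv)\|_{L^2},\qquad |\eta-K(gv)|(t)\le C\int_0^t(t-s)^{2\beta-1}|v(s)|\,ds.\tag{2.4}$$

**Lemma 2** *Let $w,w+v\in W$, with $v$ supported in $\Theta$. Define $\mathcal R(v)$ by*
$$J(w+v)-J(w)=\int\sigma v\,dt+\frac1{\Gamma(\beta)}\iint_{s<t}\kappa(s)(t-s)^{\beta-1}v(t)v(s)\,ds\,dt+\mathcal R(v).\tag{2.5}$$

*(a) If $v$ is supported in an interval of length $m$, then $|\mathcal R(v)|\le Cm^{1+\beta+\nu}$.*

*(b) Let $v$ be supported in two intervals of length $m$, both contained in an interval $I$ of length $d$. If $\int v\,dt=0$, then $|\mathcal R(v)|\le Cm^{1+\beta+\nu}d^{\beta-\nu}$.*

**Proof:** For $s<t$ in $\Theta$,
$$h(t)\cdot g(s)\,k(t-s)=\kappa(s)(t-s)^{\beta-1}/\Gamma(\beta)+O((t-s)^{2\beta-1}).$$
Hence (2.3) and (2.4) imply
$$|\mathcal R(v)|\le C\iint|t-s|^{2\beta-1}|v(t)||v(s)|\,ds\,dt+C\|K(gv)\|_{L^2}^2 .$$

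Consider (b). On $I\times I$ we have $|t-s|^{2\beta-1}\le d^{\beta-\nu}|t-s|^{\beta+\nu-1}$. Since $|v|\le1$, the double integral has the required bound.

An interval $(a,a+m)$ contributes at most $Cm(m+|t-a|)^{\beta-1}$ to $|K(gv)(t)|$. So the integral of $|K(gv)|^2$ over the points within distance $d$ of $I$ is at most
$$Cm^2\int_0^{2d}(m+x)^{2\beta-2}dx\le Cm^{1+\beta+\nu}\int_0^{2d}x^{\beta-\nu-1}dx\le Cm^{1+\beta+\nu}d^{\beta-\nu}.$$
At distance $x\ge d$ from $I$, the condition $\int v\,dt=0$ gives
$$|K(gv)|\le Cm\,(d\,x^{\beta-2}+d^\beta x^{\beta-1}).$$
These points contribute at most $Cm^2d^{2\beta-1}\le Cm^{1+\beta+\nu}d^{\beta-\nu}$. This proves (b).

For (a), use the same estimates with $d=T$. The last step, which needed $\int v\,dt=0$, does not occur. □

**Lemma 3** *Let $[a,a+\ell]\subset\Theta$ and $i\in\{0,1\}$. There is an affine function $l$ such that, for $0\le x\le\ell$,*
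$$\sigma(a+x)=l(x)+\frac{\kappa(a)}{\Gamma(\beta)}\int_0^T|a+x-s|^{\beta-1}(w(s)-i)\,ds+\varrho(x),\qquad|\varrho(x)|\le Cx^{\beta+\nu}\ell^{\beta-\nu}.\tag{2.6}$$

**Proof:** Call a function of $x$ *negligible* if it is affine up to an error $O(x^{\beta+\nu}\ell^{\beta-\nu})$. This includes functions with bounded second derivative and terms of size $O(x^{2\beta})$.

Expand $H_1$ at $(a,y(a),p(a))$. Up to negligible terms, $\sigma$ equals
$$K[h(a)\cdot B]+K^*[g(a)\cdot H_y].$$
Each of the two brackets has the form
$$\text{const}+\kappa(a)(w(s)-i)+r(s),\qquad |r(s)|\le C|s-a|^\beta\ \text{ on }[0,T].$$
The constants and the kernel $k_1$ give negligible contributions. The middle terms together give the integral in (2.6).

It remains to integrate $r$ against the kernels $(t-s)_\pm^{\beta-1}$. The part of $r$ in $|s-a|>2\ell$ gives a function whose second derivative on $[a,a+\ell]$ is $O(\ell^{2\beta-2})$. It is therefore negligible. On $|s-a|\le2\ell$ we have $|r(s)|\le C\ell^{\beta-\nu}|s-a|^\nu$. The increment of this part between $a$ and $a+x$ is at most
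$$C\ell^{\beta-\nu}\int_{\mathbb R}\big|(x-s)_\pm^{\beta-1}-(-s)_\pm^{\beta-1}\big|\,|s|^\nu ds=C\ell^{\beta-\nu}x^{\beta+\nu}.$$
The integral converges because $\beta+\nu<1$. □

# 3 Optimality system and estimates for bang arcs

**Definition 1** *A control $w\in W$ is a local solution, with radius $\varepsilon_0>0$, if $J(w')\ge J(w)$ for all $w'\in W$ with $\|w'-w\|_{L^1}\le\varepsilon_0$. It is an extremal if*
$$w=0\ \text{ a.e. on }\{\sigma>0\},\qquad w=1\ \text{ a.e. on }\{\sigma<0\}.\tag{3.1}$$
*An arc of an extremal is a component of $\{\sigma\ne0\}$ whose closure lies in $(0,T)$. Its type is the value of $w$ on it.*

Global solutions are local solutions with radius $T$. Strong local minimizers and $L^1$-local minimizers in the variable $u$ are local solutions as well. By (2.3), every local solution is an extremal.

The next estimate bounds $\sigma$ on an arc, whatever the control does outside that arc.

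**Lemma 4** *Let $(a,a+\ell)\subset\Theta$ be an arc of an extremal, and let $\kappa(a)<0$. Then, for $0\le x\le\ell$,*
$$|\sigma(a+x)|\le\frac{|\kappa(a)|}{\Gamma(1+\beta)}\big(x^\beta+(\ell-x)^\beta-\ell^\beta\big)+Cx^{\beta+\nu}\ell^{\beta-\nu}.\tag{3.2}$$

**Proof:** Choose $i$ so that $|w-i|=1$ on the arc. For either type, (2.6) and (3.1) give
$$|\sigma(a+x)|=\pm l(x)+\frac{|\kappa(a)|}{\Gamma(\beta)}\int_0^T|a+x-s|^{\beta-1}|w(s)-i|\,ds\pm\varrho(x).$$
The integral over the arc equals $(x^\beta+(\ell-x)^\beta)/\beta$. The integral over its complement is a convex function of $x\in[0,\ell]$. Consequently,
$$|\sigma(a+x)|-\frac{|\kappa(a)|}{\Gamma(1+\beta)}\big(x^\beta+(\ell-x)^\beta-\ell^\beta\big)\mp\varrho(x)$$
is convex. Since $\sigma$ vanishes at both ends of the arc, this function is zero at $x=0$ and at most $C\ell^{2\beta}$ at $x=\ell$. It is therefore bounded above by $Cx\ell^{2\beta-1}\le Cx^{\beta+\nu}\ell^{\beta-\nu}$. □

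**Lemma 5** *Let $w$ be a local solution. Let $A=(a,a+m)\subset\Theta$ be an arc with $\kappa(a)<0$. The following hold with a constant that also depends on $\varepsilon_0$.*

*(a) $|\kappa(a)|\le Cm^\nu$.*

*(b) Let $A'=(a',a'+\ell)\subset\Theta$ be an arc of the other type, with $\ell\ge m$ and $\kappa(a')<0$. Put $d=\operatorname{diam}(A\cup A')$. Then*
$$\operatorname{dist}(A,A')\le Cm\Big(1+\frac{d^\beta}{|\kappa(a)|}\Big)^{1/\nu}.\tag{3.3}$$

**Proof:** We may assume $2m\le\varepsilon_0$, since otherwise both statements hold with a large $C$.

(a) Reverse the control on $A$, that is, take $v=(1-2w)\mathbf 1_A$. Then $\sigma v=|\sigma|$ on $A$. Integrating (3.2), we get
$$\int_A|\sigma|\,dt\le(1-\beta)\frac{|\kappa(a)|\,m^{1+\beta}}{\Gamma(2+\beta)}+Cm^{1+2\beta}.$$
The quadratic term of (2.5), taken over $A\times A$, equals
$$-\frac{|\kappa(a)|\,m^{1+\beta}}{\Gamma(2+\beta)}+O(m^{1+2\beta}).$$
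The sum of these two contributions is at most
$$-\frac{\beta\,|\kappa(a)|}{\Gamma(2+\beta)}\,m^{1+\beta}+Cm^{1+2\beta}.\tag{3.4}$$
Optimality and Lemma 2(a) give the assertion.

(b) Put $D=\operatorname{dist}(A,A')$. We may assume $D\ge m$. Let $A''=(a',a'+m)$ and $v=(1-2w)\mathbf 1_{A\cup A''}$. The two arcs have different types, so $\int v\,dt=0$.

The contribution of $A$ is again bounded by (3.4). On $A''$ we use (3.2) together with $(\ell-x)^\beta\le\ell^\beta$ and obtain
$$\int_{A''}|\sigma|\,dt\le\frac{|\kappa(a')|\,m^{1+\beta}}{\Gamma(2+\beta)}+Cm^{1+\beta+\nu}d^{\beta-\nu}.$$
The quadratic term over $A''\times A''$ cancels the first summand, up to $O(m^{1+2\beta})$. The interaction of $A$ with $A''$ is at most $C(|\kappa(a)|+d^\beta)m^2D^{\beta-1}$.

We now apply Lemma 2(b). Since $m\le D\le d$ and $\nu<1-\beta$, it follows that
$$0\le\frac{J(w+v)-J(w)}{m^{1+\beta}}\le-\frac{\beta\,|\kappa(a)|}{\Gamma(2+\beta)}+C(|\kappa(a)|+d^\beta)\Big(\frac mD\Big)^\nu .$$
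This is (3.3). □

**Theorem 1** *Assume (A1)–(A3), and let $w$ be a local solution.*

*(i) In $\{t\in(0,T):\kappa(t)<0\}$ the zeros of $\sigma$ are isolated, and $w$ switches between $0$ and $1$ at each of them. For every compact interval $\Theta\subset(0,T)$ there is $C$ such that each interval $I\subset\Theta\cap\{\kappa<0\}$ contains at most*
$$C\Big(1+\int_I|\kappa|^{-1/\beta}dt\Big)$$
*switching times.*

*(ii) In $\{t\in(0,T):\kappa(t)>0\}$ the control $w$ has a representative that is locally Hölder continuous with exponent $\alpha/2$.*

In particular, $\kappa\ge0$ on every interval on which $\sigma$ vanishes. This is a pointwise second order necessary condition for singular arcs.

**Proof:** **(i)** Let $I\subset\Theta\cap\{\kappa<0\}$ be a compact interval. Suppose that $\sigma$ vanishes on a subinterval $I'$ of small length $m$. One of the variations $(1-w)\mathbf 1_{I'}$ and $-w\mathbf 1_{I'}$ has $L^1$-norm at least $m/2$, and it does not change sign. By Lemma 2(a), it changes the cost by at most
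$$-C^{-1}m^{1+\beta}\min_I|\kappa|+Cm^{1+\beta+\nu}<0 .$$
So the zero set of $\sigma$ has no interior in $I$. By Lemma 5(a), $I$ contains only finitely many arcs. Hence $\sigma$ has finitely many zeros in $I$.

Suppose that $w$ equals a constant $i$ near such a zero $a$. Then the integral in (2.6) is smooth near $x=0$, so $\sigma(a+x)=O(x^{\beta+\nu})$. Reversing the control on $(a,a+m)$ changes the cost by
$$\kappa(a)m^{1+\beta}/\Gamma(2+\beta)+O(m^{1+\beta+\nu}),$$
which is negative for small $m$. Thus every zero is a switching time.

Since $\kappa\in C^\beta(\Theta)$, there is $c_1>0$ such that $\kappa/\kappa(t)\in[\frac12,2]$ on every window $[t,t+c_1|\kappa(t)|^{1/\beta}]\cap\Theta$ with $t\in\Theta$ and $\kappa(t)<0$. Let such a window contain $N$ arcs, and let $A$ be a shortest one. At least $(N-1)/2$ of them lie on one side of $A$, and their types alternate. If $N\ge7$, there is therefore an arc of the other type at distance at least $\frac{N-5}2|A|$ from $A$. Now (3.3) gives $N\le C$.

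Cover $I$ by consecutive windows. Every window except the last contributes at least $2^{-1/\beta}c_1$ to $\int_I|\kappa|^{-1/\beta}dt$. This proves the bound for compact $I$. The general case follows by exhaustion.

**(ii)** Let $\kappa(t_1)>0$, and write $\|\cdot\|_*$ for the norm of $H^{-\beta/2}(\mathbb R)$. Consider variations $v$ supported in an interval $I$ centered at $t_1$. Here $o(1)$ refers to $|I|\to0$. We use three facts.

First, $K$ maps elements of $H^{-\beta/2}$ supported in $[0,T]$ boundedly into $H^{\beta/2}(0,T)$, and hence compactly into $L^2(0,T)$.

Second, no nonzero element of $H^{-\beta/2}$ is supported at a point. So a compact operator has norm $o(1)$ on the elements supported in $I$.

Third, functions of class $C^{\beta'}$ with $\beta/2<\beta'<\beta$ are multipliers of $H^{\pm\beta/2}$, see [15]. After a cutoff near $I$, the functions $g-g(t_1)$ and $h-h(t_1)$ are $o(1)$ in $C^{\beta'}$.

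By (2.4), it follows that $\|\eta\|_{L^2}$ and $\|K(M\eta)\|_{H^{\beta/2}}$ are $o(1)\|v\|_*$. The part of $K$ with kernel $k_1$ is compact with values in $H^{\beta/2}$. Since $\int\sigma v\,dt\ge0$, formula (2.3) gives, for small $I$,
$$J(w+v)-J(w)\ge\kappa(t_1)\frac{\cos(\pi\beta/2)}{2\pi}\int|\xi|^{-\beta}|\hat v|^2d\xi-o(1)\|v\|_*^2\ge C^{-1}\|v\|_*^2.\tag{3.5}$$

We test (3.5) with a localized translation, a device also used for nonlocal perimeters in [5]. Choose $\zeta\in C_c^\infty(I)$ equal to $1$ near $t_1$. Put $\Phi_\varepsilon(t)=t+\varepsilon\zeta(t)$ and $w_\varepsilon=w\circ\Phi_\varepsilon^{-1}$. If $y_\varepsilon$ is the state of $w_\varepsilon$, then $Y=y_\varepsilon\circ\Phi_\varepsilon$ solves
$$Y(t)=y_0(\Phi_\varepsilon(t))+\int_0^tk\big(\Phi_\varepsilon(t)-\Phi_\varepsilon(s)\big)\,\Phi_\varepsilon'(s)\,B(\Phi_\varepsilon(s),Y(s),w(s))\,ds .$$
All $\varepsilon$-derivatives of this kernel are $O((t-s)^{\beta-1})$, because $\zeta$ is Lipschitz. By the implicit function theorem in $C[0,T]$, $Y$ depends smoothly on $\varepsilon$. So does
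$$J(w_\varepsilon)=\int_0^T F(\Phi_\varepsilon,Y,w)\,\Phi_\varepsilon'\,dt .$$

As $w_\varepsilon\to w$ in $L^1$, this function has a local minimum at $\varepsilon=0$. Hence $J(w_\varepsilon)-J(w)\le C\varepsilon^2$, and (3.5) yields $\|w_\varepsilon-w\|_*\le C|\varepsilon|$. Thus the difference quotients of $w$ are bounded in $H^{-\beta/2}$ near $t_1$. We conclude that $w$ belongs locally to $H^{1-\beta/2}\subset C^{\alpha/2}$. □

# 4 The switching law and chattering

From now on $n=1$. We fix a reference problem $(P^\circ)$ satisfying (A1)–(A3), and an extremal $w^\circ$ of it with states $y^\circ,p^\circ$. For $t_*\in(0,T)$ and $0<r<\frac12$, put
$$\Theta_j=[t_*-jr,\,t_*+jr]\quad(1\le j\le5),\qquad\Theta_0=[t_*-r/2,\,t_*+r/2].$$

**(A4)** We have $\Theta_5\subset(0,T)$. For $t\in\Theta_5$ and $|y-y^\circ(t)|\le r$, the function $B_1^\circ$ is positive and $F_1^\circ/B_1^\circ$ does not depend on $y$. On $\Theta_5$, the functions $y^\circ,w^\circ$ are smooth, $0<w^\circ<1$, and $H^\circ_{yy}>0$ along the extremal.

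Thus the reference extremal is singular on $\Theta_5$, with $\kappa^\circ=0$, and it satisfies a strict condition of Kelley type. The requirement on $F_1^\circ/B_1^\circ$ holds, for instance, if $f^\circ$ does not depend on $u$.

Consider a nearby problem (P) and an extremal $(y,w,p)$ of it. We set
$$\mu=\operatorname{dist}\big((P),(P^\circ)\big)+\|y-y^\circ\|_\infty+\|p-p^\circ\|_\infty,$$
$$z(t)=y(t)-y^\circ(t),\qquad \Pi(t,z)=\frac{F_1}{B_1}(t,y^\circ(t)+z)=\frac{f_u}{b_u}(t,y^\circ(t)+z).$$
The main results are the following two theorems.

**Theorem 2** *Assume (A1)–(A4). There is $\mu_0>0$ such that the following holds for every problem (P) and every local solution of it with $\mu\le\mu_0$.*

*(i) Every $t\in\Theta_0$ with $\kappa(t)<0$ lies in the closure of an arc, and every such arc $A$ satisfies*
$$C^{-1}|\kappa(t)|^{1/\beta}\le|A|\le C|\kappa(t)|^{1/\beta}.\tag{4.1}$$
*The constant depends only on the reference data and on the radius $\varepsilon_0$.*

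*(ii) Let $\kappa(t_0)=0$, and let $\kappa<0$ on an open subinterval of $\Theta_0$ with endpoint $t_0$. Then the switching times in this subinterval near $t_0$ form an infinite monotone sequence $\tau_j\to t_0$. There is $c_0>0$ with $|\tau_j-t_0|\ge c_0\,j^{-\beta/\alpha}$.*

*(iii) Let $t_0$ be a zero of $\kappa$ in the interior of $\Theta_0$, and let $|\Pi_{zt}|>|\Pi_{zz}|$ at $(t_0,z(t_0))$. Then, near $t_0$, $\kappa$ has the sign of $(t-t_0)\Pi_{zt}$. On the side where $\kappa>0$ the control is continuous. On the other side,*
$$|\tau_j-t_0|\asymp j^{-\beta/\alpha},\qquad|\tau_{j+1}-\tau_j|\asymp j^{-1/\alpha},\tag{4.2}$$
*and the set $\{\tau_j\}$ has box dimension $\alpha$.*

**Theorem 3** *Assume (A1)–(A4), and let $w^\circ$ be the only global solution of $(P^\circ)$. Then $(P^\circ)$ lies in the closure of a $C^3$-open set $\mathcal O$ of problems with the following property.*

*For every global solution of every problem in $\mathcal O$ there is an interior point $t_0$ of $\Theta_0$ such that the control is bang-bang on $\Theta_0\cap\{t<t_0\}$ and continuous on $\Theta_0\cap\{t>t_0\}$. Its switching times $\tau_j\uparrow t_0$ satisfy (4.2).*

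*If $w^\circ$ is the only extremal of $(P^\circ)$, the same holds for every local solution.*

Lemma 5 prevents arcs from being too short. The next two lemmas prevent them from being too long. They apply to all extremals.

In both lemmas, $C$ depends only on the reference data, and $o(1)$ denotes a quantity that tends to zero uniformly as $\mu\to0$. On $\Theta_5$ we define
$$q=p+\Pi(t,z(t))=\sigma/B_1,\qquad e=\Pi_z(t,z(t)).$$
By (A4), $p^\circ=-\Pi^\circ$ on $\Theta_5$, and $\Pi^\circ_z=0$. Hence
$$q,\ \Pi_z,\ \Pi_{zt},\ \Pi_{zz}=o(1),\qquad\kappa=B_1^2\,e+B_1B_{1,y}\,q.\tag{4.3}$$

We recall some fractional calculus on $\mathbb R$, see [13]. Let $I_\pm$ be convolution with $x_\pm^{\beta-1}/\Gamma(\beta)$, and let $D_\pm$ be the inverse operators, with symbols $(\pm i\xi)^\beta$. For $\psi$ bounded together with its first two derivatives,
$$D_+D_-\psi(t)=c_\beta\int_0^\infty\frac{2\psi(t)-\psi(t+x)-\psi(t-x)}{x^{1+2\beta}}\,dx,\qquad c_\beta>0.\tag{4.4}$$
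Fix an even function $\varphi\in C_c^\infty(-1,1)$ with $\varphi\ge0$ and $\int\varphi=1$, and put $\varphi_\rho=\rho^{-1}\varphi(\cdot/\rho)$. For any other function, a subscript $\rho$ denotes convolution with $\varphi_\rho$. We have $\int D_\pm\varphi_\rho=0$ and, for $j=0,1$,
$$|(D_\pm\varphi_\rho)^{(j)}(x)|\le C(\rho+|x|)^{-1-\beta-j},\qquad|D_+D_-\varphi_\rho(x)|\le C(\rho+|x|)^{-1-2\beta}.\tag{4.5}$$

**Lemma 6** *There is $\theta>0$ with the following property. For small $\mu$ and every $t_1\in\Theta_1$ there are bounded functions $Q,\Lambda,E$ on $\mathbb R$, with $Q$ continuous and $E$ supported in $\Theta_5$, such that*
$$D_-Q=\Lambda+E\ \text{ on }\mathbb R,\qquad Q=p+\Pi(\cdot,z(t_1))\ \text{ on }\Theta_4,\tag{4.6}$$
*and:*

*(a) $\|Q\|_\infty+\|\Lambda\|_\infty=o(1)$, and $|E|\le C(|e|+|q|)$ on $\Theta_5$.*

*(b) For $s,t\in\Theta_5$,*
$$\Lambda(t)-\Lambda(s)=\lambda\,(z(t)-z(s))+o(1)|t-s|$$
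*with some $\lambda=\lambda(s,t)\in[C^{-1},C]$. In particular, $\Lambda$ is bounded in $C^\beta(\Theta_5)$.*

*(c) Let $t\in\Theta_3$ and $0<\rho\le r$. If $w=0$ a.e. on $(t-\rho,t+\rho)$, then $(D_+\varphi_\rho*\Lambda)(t)\le-\theta$. If $w=1$ a.e. there, then $(D_+\varphi_\rho*\Lambda)(t)\ge\theta$.*

**Proof:** Let $X=H_y-H_y^\circ$ and $Y=B-B^\circ$, each term being evaluated along its own extremal. These functions are bounded, and $K^*X=p-p^\circ$, $KY=z$. Since $K$ and $K^*$ are injective, $X$ and $Y$ tend to zero weakly$^*$ as $\mu\to0$. Their integrals against any compact family of $L^1$-functions are therefore uniformly $o(1)$.

Substituting $p=q-\Pi$ in $H_y$, we find on $\Theta_5$
$$X=G(t,z(t))+E,\qquad E:=wB_1e+qB_y,$$
where
$$G(t,z):=F_{0,y}(t,y^\circ(t)+z)-\Pi(t,z)\,B_{0,y}(t,y^\circ(t)+z)-H_y^\circ(t).$$
We extend $E$ by zero. The function $G$ is bounded in $C^2$. For the reference problem, (A4) gives $G(t,0)=0$ and $G_z(t,0)=H^\circ_{yy}(t)$. Hence
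$$G=o(1),\qquad G_t=o(1),\qquad G_z=H^\circ_{yy}+o(1)\qquad\text{for }|z|\le\mu.\tag{4.7}$$

Choose a smooth cutoff $\chi$ that equals $1$ on $\Theta_4$ and is supported in the interior of $\Theta_5$. Put
$$R_1=p+\Pi(\cdot,z(t_1))-I_-(\mathbf 1_{\Theta_5}X),\qquad R_2=z-I_+(\mathbf 1_{\Theta_5}Y).$$
On $\operatorname{supp}\chi$, the functions $K^*X-I_-(\mathbf 1_{\Theta_5}X)$ and $R_2$ are integrals of $X$ and $Y$ against kernels that are smooth in $t$. Moreover, $p^\circ+\Pi(\cdot,z(t_1))$ is smooth and $o(1)$ in $C^2$. So $\chi R_1$ and $\chi R_2$ are smooth and $o(1)$ in $C^2(\mathbb R)$. Their images under $D_\pm$ are $o(1)$ in $C^1(\mathbb R)$.

Define
$$Q=I_-(\mathbf 1_{\Theta_5}X)+\chi R_1,\qquad\Lambda=\mathbf 1_{\Theta_5}G(\cdot,z)+D_-(\chi R_1).$$
Then (4.6) holds, and (a), (b) follow from (4.3) and (4.7).

To prove (c), let $\tilde z=I_+(\mathbf 1_{\Theta_5}Y)+\chi R_2$. This function equals $z$ on $\Theta_4$ and is uniformly $o(1)$ on $\mathbb R$. On $\Theta_5$,
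$$D_+\tilde z=Y+o(1)=B_1^\circ\,(w-w^\circ)+o(1).$$
Since $z$ is bounded in $C^\beta$ and uniformly small, $|z(s)-z(t)|^2\le o(1)|s-t|^{3\beta/2}$. Put $\beta'=\min\{1,3\beta/2\}$. For $t\in\Theta_3$ and all $s\in\mathbb R$, (4.7) now gives
$$\big|\Lambda(s)-\Lambda(t)-G_z(t,z(t))\,(\tilde z(s)-\tilde z(t))\big|\le o(1)\min\{1,|s-t|^{\beta'}\}.$$
We integrate against $D_+\varphi_\rho(t-s)$. By (4.5) and $\beta'>\beta$,
$$(D_+\varphi_\rho*\Lambda)(t)=G_z(t,z(t))\,\big(B_1^\circ(w-w^\circ)\big)_\rho(t)+o(1),$$
uniformly in $\rho$. The functions $G_z$, $B_1^\circ$, $w^\circ$ and $1-w^\circ$ have positive lower bounds. This proves (c). □

**Lemma 7** *There is $C_*\ge1$ such that the following holds for small $\mu$. Let $t_1\in\Theta_1$ and $\delta_*=C_*|e(t_1)|$. Then*
$$|z(t)-z(t_1)|\le\delta_*+|t-t_1|\quad(t\in\Theta_5),\qquad|q(t_1)|\le4\delta_*^2.\tag{4.8}$$
*If $\delta_*>0$, then $w$ is neither a.e. $0$ nor a.e. $1$ on $(t_1-\delta_*^{1/\beta},\,t_1+\delta_*^{1/\beta})$.*

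**Proof:** Translate time so that $t_1=0$. We choose constants $\varepsilon_1,\varepsilon_2,\varepsilon_3\in(0,\frac12)$ in this order, each small in terms of the preceding ones. We put $C_*=1/\varepsilon_3$, and finally take $\mu$ small. The constants $C$ do not depend on the $\varepsilon_i$. We may assume $\|Q\|_\infty\le\varepsilon_1$ and $\delta_*\le r$.

For $\delta\ge0$ let $\omega(t)=(\delta^2+t^2)^{1/2}$, and consider the statement
$$S(\delta):\qquad|z-z(0)|\le\omega\ \text{ on }\Theta_5,\qquad|Q|\le4\varepsilon_1\omega^2\ \text{ on }\mathbb R .$$
For small $\mu$, $S(r)$ is true. In Steps 1–3 we show that $S(\delta)$, with $\delta>0$ and $\delta_*\le\delta\le r$, implies
$$|z-z(0)|\le\omega/2\ \text{ on }\Theta_5,\qquad|Q|\le\varepsilon_1\omega^2\ \text{ on }\mathbb R.\tag{4.9}$$
These bounds imply $S(\delta/2)$. By iteration and monotonicity in $\delta$ we obtain $S(\delta_*)$, passing to the limit if $\delta_*=0$. Since $q(0)=Q(0)$, this proves (4.8).

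So assume $S(\delta)$. We have $|e(0)|\le\varepsilon_3\delta$. By (4.3), $|\Pi_z(t,\cdot)|\le2\varepsilon_3\omega(t)$ between $z(0)$ and $z(t)$. Hence
$$|e|\le2\varepsilon_3\omega\ \text{ on }\Theta_5,\qquad|q-Q|\le2\varepsilon_3\omega^2\ \text{ on }\Theta_4.\tag{4.10}$$
On $\Theta_4$, the function $q$ is both $O(\omega^2)$ and $o(1)$, so $|q|\le o(1)\omega$. This also holds on $\Theta_5\setminus\Theta_4$, where $\omega\ge r$. Lemma 6 now gives
$$|E|\le C\varepsilon_3\omega,\qquad|\Lambda-\Lambda(0)|\le C\omega\qquad\text{on }\mathbb R.\tag{4.11}$$
As $E$ has bounded support, (4.5) yields
$$|(D_+\varphi_\rho*E)(t)|\le C\varepsilon_3\big(1+\omega(t)\rho^{-\beta}\big).\tag{4.12}$$

**Step 1: the state.** For $|t|\ge r$, the first inequality of (4.9) holds because $z=o(1)$. Let $|t|<r$, and put $\bar\omega=\omega(t)$ and $\rho=(\sqrt{\varepsilon_1}\,\bar\omega)^{1/\beta}$. Then $\rho\le\min\{r,\bar\omega\}$.

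At both points $0$ and $t$ we have $|\Lambda-\Lambda_\rho|\le C\rho^\beta$ and $|E_\rho|\le C\varepsilon_3\bar\omega$. Moreover, $\Lambda_\rho+E_\rho=D_-\varphi_\rho*Q$. Splitting this convolution at $|s|=2\bar\omega$, we find
$$|(D_-\varphi_\rho*Q)(t)-(D_-\varphi_\rho*Q)(0)|\le C\varepsilon_1\bar\omega^2\rho^{-\beta}+C\varepsilon_1|t|\int_{\mathbb R}\frac{\min\{s^2,1\}}{|s|^{2+\beta}}\,ds\le C\sqrt{\varepsilon_1}\,\bar\omega .$$
By Lemma 6(b),
$$|z(t)-z(0)|\le C\big(\sqrt{\varepsilon_1}+\varepsilon_3+o(1)\big)\bar\omega\le\bar\omega/2 .$$

**Step 2: the oscillation of $Q$.** Let $s_0\in\mathbb R$ satisfy $\omega_0:=\omega(s_0)\le1$, and put $\rho=(\varepsilon_2\omega_0)^{1/\beta}$. We claim that
$$|Q(s)-Q(s')|\le C\sqrt{\varepsilon_2}\,\omega_0^2\qquad\text{if }s,s'\in[s_0-\omega_0,s_0+\omega_0],\ |s-s'|\le2\rho.\tag{4.13}$$

Let $N(x)=x_-^{\beta-1}/\Gamma(\beta)-(I_-\varphi)(x)$. Since $\varphi$ is even, $N(x)=O(|x|^{\beta-3})$ at infinity. Thus $(1+|x|)N$ is integrable. The Fourier transform $(-i\xi)^{-\beta}(1-\hat\varphi)$ of $N$ vanishes at $\xi=0$, so $\int N=0$.

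Put $\rho'=(\sqrt{\varepsilon_2}\,\omega_0)^{1/\beta}\le\omega_0$. By (4.6),
$$Q(s)-Q_{\rho'}(s)=(\rho')^\beta\int N(x)\,\big(\Lambda+E-\Lambda(0)\big)(s-\rho'x)\,dx .$$
For $|s-s_0|\le\omega_0$, (4.11) bounds this by $C(\rho')^\beta\omega_0=C\sqrt{\varepsilon_2}\,\omega_0^2$. On the same interval, $S(\delta)$ bounds the derivative of $Q_{\rho'}$ by $C\omega_0^2/\rho'$. Since $\rho/\rho'\le\sqrt{\varepsilon_2}$, (4.13) follows.

**Step 3: the maximum principle.** Suppose that $m:=\sup|Q|/\omega^2>\varepsilon_1$. By $S(\delta)$ we have $m\le4\varepsilon_1$. The supremum is attained at some $s_0$. From $\varepsilon_1\omega_0^2\le\|Q\|_\infty=o(1)$ we get $\omega_0\le r/2$. We treat the case $Q(s_0)>0$. The other case is the same with all signs reversed and $w=1$ in place of $w=0$.

Take $\rho$ as in Step 2, and let
$$V(s)=m\,\omega(s)^2+\varepsilon_1(s-s_0)^2 .$$
Let $s_1$ maximize $Q_\rho-V$ over $\mathbb R$. By (4.13), the value of $Q_\rho-V$ at $s_0$, and hence at $s_1$, is at least $-C\sqrt{\varepsilon_2}\,\omega_0^2$. On the other hand, $Q_\rho\le m(\omega^2+\rho^2)$. Therefore
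$$\varepsilon_1(s_1-s_0)^2\le C\sqrt{\varepsilon_2}\,\omega_0^2 .$$
For small $\varepsilon_2$ this gives $|s_1-s_0|\le\omega_0/2$. Consequently $V(s_1)\ge\varepsilon_1\omega_0^2/4$.

The interval $(s_1-\rho,s_1+\rho)$ lies in $[s_0-\omega_0,s_0+\omega_0]\subset\Theta_2$. By (4.13) and (4.10), on this interval
$$q\ge\big(\varepsilon_1/4-C\sqrt{\varepsilon_2}-8\varepsilon_3\big)\,\omega_0^2>0 .$$
So $w=0$ there, by (3.1). From (4.6), Lemma 6(c) and (4.12) we obtain
$$D_+D_-Q_\rho(s_1)=\big(D_+\varphi_\rho*(\Lambda+E)\big)(s_1)\le-\theta+C\varepsilon_3/\varepsilon_2\le-\theta/2.\tag{4.14}$$

However, $s_1$ is a maximum point of $Q_\rho-V$. Together with $\|Q\|_\infty\le\varepsilon_1$, this implies
$$2Q_\rho(s_1)-Q_\rho(s_1+x)-Q_\rho(s_1-x)\ge-\varepsilon_1\min\{10x^2,4\}.$$
By (4.4), $D_+D_-Q_\rho(s_1)\ge-C\varepsilon_1$. For small $\varepsilon_1$ this contradicts (4.14). Hence (4.9) holds.

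**Step 4: long arcs are impossible.** Let $\delta=\delta_*>0$ and $\rho=\delta^{1/\beta}\le r$. By $S(\delta)$,
$$|Q(s)|\le4\varepsilon_1\big(\delta^2+\min\{s^2,1\}\big).$$
Hence (4.5), (4.6) and (4.12) give
$$|(D_+\varphi_\rho*\Lambda)(0)|\le C\varepsilon_1(1+\delta^2\rho^{-2\beta})+C\varepsilon_3(1+\delta\rho^{-\beta})\le C(\varepsilon_1+\varepsilon_3)<\theta .$$
The last assertion now follows from Lemma 6(c). □

**Proof of Theorem 2:** By (4.3) and (4.8), $\kappa=B_1^2e+O(C_*^2e^2)$ on $\Theta_1$. Since $e=o(1)$, for small $\mu$
$$\operatorname{sign}\kappa=\operatorname{sign}e,\qquad C^{-1}|e|\le|\kappa|\le C|e|\qquad\text{on }\Theta_1.\tag{4.15}$$
The same two formulas give
$$|e(s)-e(t)|\le o(1)\big(C_*|e(t)|+|s-t|\big)\qquad(s,t\in\Theta_1).\tag{4.16}$$

**(i)** Put $L=(2C_*|e(t)|)^{1/\beta}$ and $I=[t-10L,t+10L]$. For small $\mu$ we have $L\le2C_*|e(t)|$ and $I\subset\Theta_1$. By (4.16), $e/e(t)\in[\frac12,2]$ on $I$. Thus $\kappa<0$ and $|\kappa|\asymp L^\beta$ on $I$.

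By Theorem 1, $w$ is bang-bang on $I$ with finitely many switching times. By Lemma 7, every open subinterval of $I$ of length $2L$ contains one. So every component of $\{\sigma\ne0\}$ that meets $[t-7L,t+7L]$ is an arc of length at most $2L$. This proves the upper bound in (4.1).

Let $A$ be an arc with $t\in\bar A$. The interval $(t+5L,t+7L)$ contains a switching time, so it meets an arc $A'$ of the other type. Then
$$\operatorname{dist}(A,A')\ge L,\qquad\operatorname{diam}(A\cup A')\le11L .$$
Apply Lemma 5(b), with the shorter of the two arcs in the first role. It gives $L\le C\min\{|A|,|A'|\}$, which is the lower bound.

**(ii)** By (4.15) and (4.16), $|\kappa(t)|\le C|t-t_0|$. For $t$ close to $t_0$, the arc at $t$ has length at most $C|t-t_0|^{1/\beta}<|t-t_0|$. The switching times are isolated, so they form a monotone sequence converging to $t_0$.

Put $x_j=|\tau_j-t_0|$. By (4.1), $x_j-x_{j+1}\le Cx_{j+1}^{1/\beta}$. Since $1/\beta=1+\alpha/\beta$, the mean value theorem gives
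$$x_{j+1}^{-\alpha/\beta}-x_j^{-\alpha/\beta}\le C .$$
Summation proves the assertion.

**(iii)** We have $e(t_0)=0$, so (4.8) gives $|z(t)-z(t_0)|\le|t-t_0|$. Therefore
$$e(t)=\Pi_{zt}\,(t-t_0)+\Pi_{zz}\,(z(t)-z(t_0))+O(|t-t_0|^2),$$
with the derivatives taken at $(t_0,z(t_0))$. By (4.15), $\kappa$ has the stated sign, and $|\kappa(t)|\asymp|t-t_0|$. Continuity on the positive side is Theorem 1(ii).

On the negative side, (4.1) shows that $x_j-x_{j+1}$ is comparable to both $x_j^{1/\beta}$ and $x_{j+1}^{1/\beta}$. Hence
$$x_{j+1}^{-\alpha/\beta}-x_j^{-\alpha/\beta}\asymp1,$$
and (4.2) follows.

Finally, the gaps reach a given small size $\epsilon$ at an index of order $\epsilon^{-\alpha}$. The later points fill an interval of length of order $\epsilon^\beta$ with gaps $O(\epsilon)$. So the number of intervals of length $\epsilon$ needed to cover $\{\tau_j\}$ is of order $\epsilon^{-\alpha}$. □

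**Proof of Theorem 3:** Let a sequence of problems converge to $(P^\circ)$. By Lemma 1, weak$^*$ limits of their global solutions are global solutions of $(P^\circ)$. Weak$^*$ limits of their extremals are extremals, because the switching functions converge uniformly.

By the respective uniqueness assumption, there is therefore an open neighborhood of $(P^\circ)$ in which all global solutions, respectively all local solutions, satisfy $\mu\le\min\{\mu_0,r\}$. Let $\mathcal O$ consist of the problems in this neighborhood for which
$$\Pi_{zt}>|\Pi_{zz}|\ \text{ on }\Theta_0\times[-r,r],\qquad\Pi_z(t_*-\tfrac r2,z)<0<\Pi_z(t_*+\tfrac r2,z)\ \text{ for }|z|\le r.\tag{4.17}$$
This set is open. With the cutoff $\chi$ from Lemma 6, consider
$$f=f^\circ+\varepsilon\,\chi(t)\,(t-t_*)\,(y-y^\circ(t))\,b_u^\circ\,u .$$
For this cost, $\Pi_z=\varepsilon(t-t_*)$ on $\Theta_4$. So the problem belongs to $\mathcal O$ for all small $\varepsilon>0$, and $(P^\circ)$ lies in the closure of $\mathcal O$.

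For a problem in $\mathcal O$, (4.15) and (4.17) show that $\kappa$ is negative at the left end of $\Theta_0$ and positive at the right end. By Theorem 2(iii), it passes from negative to positive values at each of its zeros. Hence it has exactly one zero $t_0$ in $\Theta_0$. Theorems 1 and 2 give the remaining assertions. □

**Remark 1** *Theorem 2 determines the order of the arc lengths, but no asymptotic constant. To the right of $t_0$ we have proved that the control is continuous. We have not proved that it consists of a single singular arc there.*

# 5 Application to the one-dimensional heat equation

Consider the minimization of $\int_0^Tf(t,\vartheta(t,1),u(t))\,dt$ subject to
$$\begin{aligned}
\vartheta_t&=\vartheta_{xx}\quad\text{in }(0,T)\times(0,1),&\qquad\vartheta(0,x)&=0,\\
\vartheta_x(t,0)&=0,&\vartheta_x(t,1)&=b(t,\vartheta(t,1),u(t)),
\end{aligned}\tag{5.1}$$
and
$$0\le u(t)\le c(t)+\gamma(t)\,\vartheta(t,1).$$
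As in [12, Section 5], the Green's function reduces this to (P) for the trace $y=\vartheta(\cdot,1)$, with $y_0=0$. By the Poisson summation formula, the kernel is
$$k(t)=1+2\sum_{j\ge1}e^{-j^2\pi^2t}=\frac1{\sqrt{\pi t}}+\frac2{\sqrt{\pi t}}\sum_{j\ge1}e^{-j^2/t}.$$
So (A2) holds with $\alpha=\beta=\frac12$. The laws (4.1) and (4.2) become
$$|A|\asymp\kappa^2,\qquad t_0-\tau_j\asymp\frac1j .\tag{5.2}$$
In the examples we take $t_*=T/2$ and a small $r$.

**Control of the heat flux.** Let
$$b=u-\tfrac12,\qquad c=1,\qquad f=\tfrac12y^2+\varepsilon\,(t-t_*)\,y\,u.\tag{5.3}$$
Let $\gamma\in[0,1]$ be a constant so small that (A3) holds. This is possible by Lemma 1, since (A3) is evident for $\gamma=0$.

For $\varepsilon=0$, the triple $y^\circ=p^\circ=0$, $w^\circ=\frac12$ satisfies (A4). It is the only extremal. Indeed, $\sigma=(1+\gamma y)p$, so (3.1) implies $p\,(w-\frac12)\le0$. Since $H_y=y+\gamma wp$, equation (2.1) gives
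$$\int_0^Ty^2dt=\int_0^T(pB-\gamma wpy)\,dt=\int_0^Tp\,(w-\tfrac12)\,dt\le0 .$$
Thus $y=0$, and $w=\frac12$ by the injectivity of $K$.

For $\varepsilon>0$ we have $\Pi_z=\varepsilon(t-t_*)$, so (4.17) holds. Hence, for each small $\varepsilon>0$, every local solution of (5.3) chatters according to (5.2). The same is true for every problem that is sufficiently close to it in $C^3$.

This argument uses no property of $k$ other than (A2). It therefore provides, for every $\alpha\in(0,1)$, the open set of problems announced in the introduction.

If the cost in (5.3) is replaced by $\frac12y^2-\varepsilon yu$, then $e=-\varepsilon$. By (4.1) and (4.15), every global solution of the heat problem then has a number of switching times in $\Theta_0$ that is comparable to $\varepsilon^{-2}$ as $\varepsilon\downarrow0$.

**Control of the heat transfer coefficient.** A mixed term in the cost is not needed. Let
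$$b=u\,(1-y)-\tfrac12,\qquad0\le u\le1,\qquad f=\tfrac12y^2+\varepsilon\,(t-t_*)\,u.\tag{5.4}$$
Here the boundary loses heat at a constant rate, and $u$ regulates its contact with a reservoir of temperature $1$. The control has a small price that changes sign. Assumption (A3) holds because $b$ is affine in $y$.

For $\varepsilon=0$, the only global solution is $u=\frac12$, with $y=p=0$, and (A4) holds. For $\varepsilon>0$,
$$\Pi_z=\frac{\varepsilon(t-t_*)}{(1-z)^2},\qquad\Pi_{zt}=\frac{\varepsilon}{(1-z)^2},\qquad\Pi_{zz}=\frac{2\varepsilon(t-t_*)}{(1-z)^3}.$$
Since $r<\frac12$, (4.17) is satisfied. Thus, for each small $\varepsilon>0$, every optimal control of (5.4), and of all sufficiently close problems, has infinitely many switching times with $t_0-\tau_j\asymp1/j$.

In particular, optimal controls with finitely many switching times are not generic in this class of boundary control problems.

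# References

[1] G. Alberti and S. Müller. A new approach to variational problems with multiple scales. *Comm. Pure Appl. Math.*, 54:761–825, 2001.

[2] M. S. Aronna, J. F. Bonnans, and A. Kröner. State constrained control-affine parabolic problems II: Second order sufficient optimality conditions. arXiv:1909.05056.

[3] C. Christof. A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation. arXiv:2506.12768.

[4] C. Christof and G. Wachsmuth. No-gap second-order conditions via a directional curvature functional. arXiv:1707.07579.

[5] E. Cinti, J. Serra, and E. Valdinoci. Quantitative flatness results and BV-estimates for stable nonlocal minimal surfaces. arXiv:1602.00540.

[6] L. Ferreri, I. Mazari-Fouquer, and R. Prunier. Unstable free boundary problems in optimal control theory: existence and regularity. arXiv:2605.00694.

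[7] A. T. Fuller. Relay control systems optimized for various performance criteria. In *Proceedings of the First IFAC Congress*, Moscow, 1960.

[8] J. J. Gasimov and N. I. Mahmudov. Second-order maximum principle controlled weakly singular Volterra integral equations. arXiv:2401.15740.

[9] I. Kupka. The ubiquity of Fuller's phenomenon. In *Nonlinear Controllability and Optimal Control*, pages 313–350. Dekker, New York, 1990.

[10] P. Lin and J. Yong. Controlled singular Volterra integral equations and Pontryagin maximum principle. *SIAM J. Control Optim.*, 58:136–164, 2020.

[11] I. Mazari, G. Nadin, and Y. Privat. Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate. *Comm. Partial Differential Equations*, 47, 2022.

[12] A. Rösch and F. Tröltzsch. Sufficient second order optimality conditions for a state-constrained optimal control problem of a weakly singular integral equation. *Numer. Funct. Anal. Optim.*, 23:173–193, 2002.

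[13] S. G. Samko, A. A. Kilbas, and O. I. Marichev. *Fractional Integrals and Derivatives*. Gordon and Breach, 1993.

[14] L. Silvestre. Regularity of the obstacle problem for a fractional power of the Laplace operator. *Comm. Pure Appl. Math.*, 60:67–112, 2007.

[15] H. Triebel. *Theory of Function Spaces*. Birkhäuser, Basel, 1983.

[16] F. Tröltzsch and D. Wachsmuth. On the switching behavior of sparse optimal controls for the one-dimensional heat equation. arXiv:1705.03191.

[17] M. I. Zelikin and V. F. Borisov. *Theory of Chattering Control*. Birkhäuser, Boston, 1994.
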